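# Uniform Convergence of Momentum Accelerated Multigrid Cycles: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give one short, self-contained proof that the heavy ball (H-) and Nesterov (N-) multigrid cycles of Niu and Hu are uniform preconditioners. We assume a symmetric positive definite Galerkin hierarchy, smoothers that do not increase the energy norm, a uniformly bounded two-grid condition number, exact extreme eigenvalues, and sufficiently many coarse-level steps from the standard initial iterates. The proof solves one scalar recurrence for each method and then runs a single induction. The two-sided estimate of Niu and Hu is false as printed. We prove it, with the same constant, after dividing the preconditioner by a scalar in $[1,2)$. This retains their condition number bound and convergence factor. For the N-cycle we use exactly their condition on the number of steps. For the H-cycle we need a stronger condition, which at most doubles that number. Small examples show that neither change can be omitted.

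**Key words.** Multigrid, AMLI-cycle, Momentum acceleration, Uniform convergence

**AMS subject classifications.** 65N55, 65F08, 65F10

## 1. Introduction

Multigrid (MG) methods solve a large linear system by combining smoothing with a recursive correction on a coarser level. A good two-grid method need not give a good V-cycle, because the errors of the inexact coarse solves accumulate across levels.

For symmetric positive definite (SPD) systems, the algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski [1] controls this accumulation by polynomial acceleration on each coarse level. Nonlinear variants are analyzed in [2]. Kraus, Pillwein, and Zikatanov [3] analyzed AMLI with the polynomial of best uniform approximation to $1/x$. Niu and Hu [7] proposed using $k$ steps of the heavy ball (HB) method [9] or of Nesterov acceleration (NA) [6], which gives the H-cycle and the N-cycle. Their main result [7, Theorems 4.1 and 4.3] assumes a uniform two-grid bound and exact extreme eigenvalues. It asserts that, under an explicit condition on $\delta$ and $k$, the preconditioner $B_\ell$ for the level matrix $A_\ell$ satisfies

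$$
\mathbf x^TA_\ell\mathbf x\le \mathbf x^TB_\ell^{-1}\mathbf x\le\frac1{1-\delta}\,\mathbf x^TA_\ell\mathbf x. \tag{1.1}
$$

Their proof imports a convergence theorem for HB, a convergence theorem for NA, and a multilevel comparison theorem [10, Corollary 5.11]. It also treats the error polynomials as nonnegative. These polynomials change sign, and the left inequality in (1.1) is false in general.

In this work, we prove the corrected result without any of the three imported theorems. Under the same assumptions, with nonexpansive smoothers and the initial iterates of subsection 2.2, we obtain (1.1) for $B_\ell/c_\ell$, where $1\le c_\ell<2$. The unscaled cycle therefore satisfies the right inequality in (1.1), has condition number at most $1/(1-\delta)$, and has convergence factor at most $\delta$. For the N-cycle, this holds for every pair $(\delta,k)$ allowed in [7]. For the H-cycle, the condition in [7] is insufficient, and we replace it by one that holds after at most doubling $k$.

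Several ingredients have close precedents.

- The eigenvalue comparison between inexact and exact two-grid methods is due to Notay [8, Theorem 2.2], who used hierarchical bases and Schur complements. Xu and Zhang [11] sharpened it. We read the needed comparison off the standard identity (2.1).
- The HB bound is due to Kraus, Vassilevski, and Zikatanov [4, Lemma 3.5], who derived it from the classical best approximation formula and two trigonometric sum-of-squares identities. We write their formula as the real part of one product and take its modulus. Our H-cycle estimate could also be assembled from [4] and [8]; the contribution here is the shorter argument.
- The closed form of the NA polynomial and its maximum are due to Liu and Belkin [5]. We add a bound on its negative part, which allows us to keep the condition of [7] unchanged.

All of these facts are proved below. Section 2 defines the cycles, section 3 bounds the two polynomials, and section 4 proves the theorem. Section 5 gives counterexamples to the printed statements and is not needed for the proof. Section 6 concludes.

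## 2. Preliminaries

In this section, we describe a cycle with a general coarse-level solver and then the two momentum solvers. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\kappa$ for the ratio of the largest to the smallest eigenvalue.

### 2.1. Multigrid

Let $A_1,\dots,A_J$ be SPD matrices with $A_{\ell+1}=P_\ell^TA_\ell P_\ell$, and let $M_\ell$ be the smoothers. Set $B_J=A_J^{-1}$. For $\ell<J$, the following algorithm defines $B_\ell$ from a coarse-level solver $\widehat B_{\ell+1}$.

**Algorithm 2.1** (MG cycle: $B_\ell\mathbf b$)

1. Presmoothing: $\mathbf x\leftarrow M_\ell\mathbf b$.
2. Coarse-grid correction: $\mathbf x\leftarrow\mathbf x+P_\ell\widehat B_{\ell+1}P_\ell^T(\mathbf b-A_\ell\mathbf x)$.
3. Postsmoothing: return $\mathbf x+M_\ell^T(\mathbf b-A_\ell\mathbf x)$.

Put $G_\ell=I-A_\ell M_\ell$ and $\overline M_\ell=M_\ell+M_\ell^T-M_\ell^TA_\ell M_\ell=A_\ell^{-1}-G_\ell^TA_\ell^{-1}G_\ell$. Composing the three steps gives

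$$
B_\ell=\overline M_\ell+G_\ell^TP_\ell\widehat B_{\ell+1}P_\ell^TG_\ell. \tag{2.1}
$$

The choice $\widehat B_{\ell+1}=A_{\ell+1}^{-1}$ defines the two-grid preconditioner $B_\ell^{TG}$.

**Assumption 2.1.** For every $\ell<J$, we have $\|I-M_\ell A_\ell\|_{A_\ell}\le1$ and $\kappa(B_\ell^{TG}A_\ell)\le\kappa_{TG}$.

The first condition is the usual requirement on a smoother and is implicit in [7]. It holds for Gauss–Seidel and for suitably damped Jacobi. We use the assumption in the form

$$
\overline M_\ell\succeq0,\qquad \kappa_{TG}^{-1}A_\ell^{-1}\preceq B_\ell^{TG}\preceq A_\ell^{-1}. \tag{2.2}
$$

Indeed, the quadratic form of $\overline M_\ell$ at $A_\ell\mathbf v$ equals $\|\mathbf v\|_{A_\ell}^2-\|(I-M_\ell A_\ell)\mathbf v\|_{A_\ell}^2$. Moreover,

$$
A_\ell^{-1}-B_\ell^{TG}=G_\ell^TA_\ell^{-1/2}(I-\Pi)A_\ell^{-1/2}G_\ell,
$$

where $\Pi$ is the orthogonal projection onto the range of $A_\ell^{1/2}P_\ell$. This difference is positive semidefinite and singular, so $\lambda_{\max}(B_\ell^{TG}A_\ell)=1$.

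### 2.2. Momentum Acceleration Methods

Let $A$ and $B$ be SPD, and put

$$
\mu=\lambda_{\min}(BA),\qquad L=\lambda_{\max}(BA),\qquad s=\sqrt{\mu/L},\qquad \rho=\frac{1-s}{1+s}.
$$

Applied to $A\mathbf x=\mathbf b$ with preconditioner $B$, each method returns after $k$ steps the vector $\mathbf x^k=\widehat B\mathbf b$, where $\widehat B=(I-p_k(BA))A^{-1}$ and $p_k$ is its error polynomial.

For HB, the parameters are $\alpha=4/(\sqrt L+\sqrt\mu)^2$ and $\beta=\rho^2$, and

$$
p_{j+1}=(1+\beta-\alpha x)p_j-\beta p_{j-1},\qquad j\ge2. \tag{2.3}
$$

The initial polynomials are those of [7, subsection 3.1.1]:

$$
p_1=1-\frac{\mu+L}{2\mu L}\,x,\qquad p_2=1-\frac{x(2/\alpha-x)}{\mu L}. \tag{2.4}
$$

For NA, the momentum parameter is $\rho$, and the recurrence [7, (3.4)] is

$$
p_{j+1}=\Big(1-\frac xL\Big)\big((1+\rho)p_j-\rho p_{j-1}\big),\qquad p_0=1,\quad p_1=1-\frac xL. \tag{2.5}
$$

Here the first step is a gradient step, as in [5], to which [7] refers for this polynomial. Other first steps are treated in Remark 4.3.

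The H-cycle and the N-cycle are Algorithm 2.1 with $\widehat B_{\ell+1}$ built in these two ways from $(A,B)=(A_{\ell+1},B_{\ell+1})$. Since $A^{1/2}\widehat BA^{1/2}=I-p_k(A^{1/2}BA^{1/2})$, the matrix $\widehat B$ is symmetric, and

$$
a\le1-p_k\le c\ \text{ on }[\mu,L]\quad\Longrightarrow\quad aA^{-1}\preceq\widehat B\preceq cA^{-1}. \tag{2.6}
$$

## 3. Polynomials of the Momentum Acceleration Methods

In this section, we bound $p_k$ from both sides. Fix $\delta\in[0,1)$ and $k\ge1$. With $\sigma=\sqrt{1-\delta}$ and $\bar\rho=(1-\sigma)/(1+\sigma)$, the two rates appearing in [7] are

$$
\varepsilon_H=\frac{\delta}{2(1-\delta)}\,\bar\rho^{\,k-1}=\frac{2\bar\rho^{\,k}}{(1-\bar\rho)^2},\qquad \varepsilon_N=\sqrt{2(1-\sigma)^k}. \tag{3.1}
$$

Note that $\kappa(BA)\le1/(1-\delta)$ means $s\ge\sigma$, or equivalently $\rho\le\bar\rho$.

### 3.1. Heavy Ball Method

**Lemma 3.1.** *If $\kappa(BA)\le1/(1-\delta)$, then the HB polynomial satisfies $|p_k|\le\varepsilon_H$ on $[\mu,L]$.*

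*Proof.* We have $\alpha\mu=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$. For $x\in[\mu,L]$, we may therefore write $y=\alpha x=1+\beta-z-\bar z$ with $z=\rho e^{i\theta}$ and $\theta\in[0,\pi]$. We claim that

$$
(1-\beta)^2p_j(x)=2\operatorname{Re}\big[z^j(1-\bar z)^2\big],\qquad j\ge1. \tag{3.2}
$$

Since $z\bar z=\beta$, the characteristic roots of (2.3) are $z$ and $\bar z$. Hence it suffices to check $j=1,2$, where the right side equals

$$
\begin{aligned}
(1+\beta)(z+\bar z)-4\beta&=(1-\beta)^2-(1+\beta)y,\\
(z-\beta)^2+(\bar z-\beta)^2&=(1-\beta)^2-2y+y^2,
\end{aligned}
$$

respectively. These agree with (2.4), because $\alpha^2\mu L=(1-\beta)^2$ and $\alpha(\mu+L)=2(1+\beta)$. Taking moduli in (3.2) gives

$$
|p_k|\le\frac{2\rho^k(1+\rho)^2}{(1-\rho^2)^2}=\frac{2\rho^k}{(1-\rho)^2}\le\varepsilon_H.\qquad\square
$$

### 3.2. Nesterov Acceleration Method

**Lemma 3.2.** *If $\kappa(BA)\le1/(1-\delta)$, then there is $c\in[1,1+\varepsilon_N]$ such that the NA polynomial satisfies $(1-\varepsilon_N)c\le1-p_k\le c$ on $[\mu,L]$.*

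*Proof.* If $\mu=L$, then $p_k(L)=0$ and we take $c=1$. Otherwise write $1-x/L=(1-s^2)\cos^2\theta$ with $\theta\in[0,\pi/2]$, and put $r=(1-s)\cos\theta$. Then (2.5) reads $p_{j+1}=2r\cos\theta\,p_j-r^2p_{j-1}$, with $p_0=1$ and $p_1=(1+s)r\cos\theta$. Its solution is

$$
p_j=r^jg_j,\qquad g_j=\cos j\theta+s\cot\theta\,\sin j\theta, \tag{3.3}
$$

extended continuously to $\theta=0$. We have

$$
-\sqrt{1+(js/\pi)^2}\le g_j\le1+js. \tag{3.4}
$$

The upper bound follows from $|\sin j\theta|\le j\sin\theta$. For the lower bound, the second term of $g_j$ is nonnegative when $j\theta\le\pi$. When $j\theta>\pi$, use $0\le\cot\theta\le1/\theta<j/\pi$ and the Cauchy–Schwarz inequality.

Put $u=ks$, $w=(1-s)^k$, and $m=1+u^2/(2\pi^2)$. Since $0\le r^k\le w$,

$$
-mw\le p_k\le(1+u)w. \tag{3.5}
$$

With $c=1+mw$, this says that $c-(1+u+m)w\le1-p_k\le c$. It remains to bound the width of this interval. We have

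$$
1+u+m\le2\sqrt2\,(1+u^2/8)\le2\sqrt2\cosh(u/2).
$$

In the first inequality, the right side minus the left is at least $0.828-u+0.302u^2$, which is positive because $4(0.828)(0.302)>1$. Also, $1\le e^{u/2}\le w^{-1/2}$ gives $2\cosh(u/2)\le w^{1/2}+w^{-1/2}$. Therefore

$$
(1+u+m)w\le\sqrt{2w}\,(1+w)\le\varepsilon_Nc.
$$

Finally, $c-1=mw\le w\cosh(u/2)\le\sqrt w\le\varepsilon_N$. $\square$

## 4. Uniform Convergence of the H- and N-cycle

In this section, we treat both cycles together. Set

$$
(\varepsilon,\gamma)=\Big(\varepsilon_H,\ \frac{1-\varepsilon_H}{1+\varepsilon_H}\Big)\ \text{ for the H-cycle},\qquad(\varepsilon,\gamma)=(\varepsilon_N,\ 1-\varepsilon_N)\ \text{ for the N-cycle}.
$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $B_\ell$ be the H-cycle or the N-cycle of section 2. Suppose that $\delta\in[0,1)$ and $k\ge1$ satisfy*

$$
(1-\delta)\kappa_{TG}\le\gamma. \tag{4.1}
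$$

*Then every $B_\ell$ is SPD, and there is $c_\ell\in[1,1+\varepsilon]\subset[1,2)$ such that, for all $\mathbf x$,*

$$
\mathbf x^TA_\ell\mathbf x\le c_\ell\,\mathbf x^TB_\ell^{-1}\mathbf x\le\frac1{1-\delta}\,\mathbf x^TA_\ell\mathbf x. \tag{4.2}
$$

*In particular,*

$$
\kappa(B_\ell A_\ell)\le\frac1{1-\delta},\qquad B_\ell^{-1}\preceq\frac1{1-\delta}A_\ell,\qquad\|I-B_\ell A_\ell\|_{A_\ell}\le\delta. \tag{4.3}
$$

*For each $\delta\in(1-1/\kappa_{TG},1)$, condition (4.1) holds for all $k$ above a threshold that depends only on $\delta$ and $\kappa_{TG}$.*

*Proof.* Condition (4.1) gives $\gamma>0$, so $\varepsilon<1$ and $1-\delta\le\gamma\le1-\varepsilon$. We prove (4.2) by downward induction, in the equivalent form

$$
(1-\delta)c_\ell A_\ell^{-1}\preceq B_\ell\preceq c_\ell A_\ell^{-1}.
$$

On level $J$, take $c_J=1$. If the claim holds on level $\ell+1$, then $B_{\ell+1}$ is SPD and $\kappa(B_{\ell+1}A_{\ell+1})\le1/(1-\delta)$. Apply Lemma 3.1 with $c=1+\varepsilon$, or Lemma 3.2. By (2.6), we obtain $c\in[1,1+\varepsilon]$ with

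$$
\gamma c\,A_{\ell+1}^{-1}\preceq\widehat B_{\ell+1}\preceq c\,A_{\ell+1}^{-1}.
$$

Since $\gamma c\le1\le c$ and $\overline M_\ell\succeq0$, we also have $\gamma c\,\overline M_\ell\preceq\overline M_\ell\preceq c\,\overline M_\ell$. Inserting both bounds in (2.1) gives

$$
\gamma c\,B_\ell^{TG}\preceq B_\ell\preceq c\,B_\ell^{TG}.
$$

By (2.2) and (4.1), the claim holds on level $\ell$ with $c_\ell=c$.

The bounds (4.3) follow from $1\le c_\ell\le1+\varepsilon\le1+\delta$. The last assertion holds because $\gamma\to1$ as $k\to\infty$ with $\delta$ fixed. $\square$

The next two remarks compare the theorem with [7] and discuss the initial iterates.

**Remark 4.2.** In the notation (3.1), the conditions of [7, Theorems 4.1 and 4.3] are $\varepsilon<1$ and $(1-\delta)\kappa_{TG}\big(1+\frac{\varepsilon}{1-\varepsilon}\big)\le1$. Together they are equivalent to

$$
(1-\delta)\kappa_{TG}\le1-\varepsilon. \tag{4.4}
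$$

For the N-cycle, this is exactly (4.1). For the H-cycle, (4.1) implies (4.4), so we also obtain the existence of the parameters asserted in [7]. Conversely, if $(\delta,k)$ satisfies (4.4), then $(\delta,2k)$ satisfies (4.1). Indeed, $\varepsilon_H<1$ forces $\bar\rho^{\,k}<1/2$, so doubling $k$ at least halves $\varepsilon_H$, and $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

Estimate (4.2) is (1.1) for $B_\ell/c_\ell$. This rescaling does not alter the recursion, since $\widehat B$ is unchanged when $B$ is multiplied by a positive scalar.

**Remark 4.3.** If momentum is applied already in the first NA step, then $\mathbf x^1=(1+\rho)B\mathbf b/L$, and the error polynomial is

$$
\frac{p_{k+1}}{1-x/L}=\frac{w\cos^{k-1}\theta}{1+s}\,g_{k+1}.
$$

By (3.4), we have $-(m+s)\le g_{k+1}\le1+u+s$. This polynomial therefore also satisfies (3.5), and Theorem 4.1 holds unchanged.

More generally, start either method from $\mathbf x^0=0$ and $\mathbf x^1=\omega B\mathbf b$, where $\omega\in[0,2/L]$ does not depend on $\mathbf b$. Then $|p_1|\le1$ on $[\mu,L]$. Both recurrences have characteristic roots $re^{\pm i\theta}$ with $0\le r\le1-s$, so

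$$
p_k=r^{k-1}\frac{\sin k\theta}{\sin\theta}\,p_1-r^k\frac{\sin(k-1)\theta}{\sin\theta}.
$$

Thus $|p_k|\le2k(1-\sigma)^{k-1}$ whenever $s\ge\sigma$. Theorem 4.1 and its proof hold with this bound as $\varepsilon$ and with $\gamma=(1-\varepsilon)/(1+\varepsilon)$.

## 5. Counterexamples

In this section, we show that the scalar $c_\ell$ cannot be dropped and that (4.4) is insufficient for the H-cycle. Both examples use one hierarchy.

Given $\kappa_{TG}>1$, put $\tau=1/\kappa_{TG}$ and $D=\operatorname{diag}(\tau,1,\tau)$, and choose $t\in[\tau,1]$. Take $A_1=I_6$, $A_2=I_3$, $A_3=1$, and

$$
P_1=\begin{pmatrix}D^{1/2}\\(I-D)^{1/2}\end{pmatrix},\qquad M_1=\begin{pmatrix}0&0\\0&I_3\end{pmatrix},
$$

$$
P_2=(0,0,1)^T,\qquad M_2=I-\operatorname{diag}\big(\sqrt{1-\tau},\sqrt{1-t},0\big).
$$

By (2.1), we have $B_2=B_2^{TG}=\operatorname{diag}(\tau,t,1)$ and $B_1^{TG}=\operatorname{diag}(D,I_3)$, so Assumption 2.1 holds. Let $p_k$ be the polynomial for $[\mu,L]=[\tau,1]$, and put $f=1-p_k$. Then

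$$
B_1=\operatorname{diag}\big(\tau f(\tau),\,f(t),\,\tau f(1),\,1,\,1,\,1\big). \tag{5.1}
$$

**Example 5.1.** *For either cycle, any $\kappa_{TG}>1$, and any $(\delta,k)$ satisfying (4.4), the left inequality in (1.1) fails for some $t$.*

By (5.1), it suffices to find $t$ with $p_k(t)<0$. For HB, the argument of $z^k(1-\bar z)^2$ in (3.2) moves continuously from $0$ to $k\pi$ as $\theta$ goes from $0$ to $\pi$. It therefore takes the value $\pi$.

For NA with $k\ge2$, we have $g_k=-1$ at $\theta=\pi/k$. By (3.3), $p_k<0$ for slightly smaller $\theta$. The case $k=1$ is excluded by (4.4), because then $\varepsilon_N^2=2(1-\sigma)\ge\delta\ge\delta^2$.

**Example 5.2.** *For the H-cycle, (4.4) implies neither $\kappa(B_\ell A_\ell)\le1/(1-\delta)$ nor the right inequality in (1.1).*

Take $k=2$, $\delta=7/16$, $\kappa_{TG}=136/81$, and $t=(1+\tau)/2$. Then $\varepsilon_H=1/18$, and (4.4) holds with equality. By Lemma 3.1, the eigenvalues of $B_1$ lie in $[17\tau/18,\,19/18]$. Hence $B_1$ is SPD and $\kappa(B_1)<2$. Since $f(x)/x$ is affine,

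$$
f(t)=\frac{1+\tau}4\Big(\frac{f(\tau)}\tau+f(1)\Big)\ge\frac{(1+\tau)^2}{4\tau}\min\{f(\tau),f(1)\}.
$$

It follows from (5.1) that

$$
\kappa(B_1A_1)\ge\Big(\frac{1+\tau}{2\tau}\Big)^2=\Big(\frac{217}{162}\Big)^2>\frac{16}9=\frac1{1-\delta}.
$$

Now add a finer level with $A_0=I_{12}$, built like level 1 but with $6\times6$ blocks and $D=\tau I_6$. Assumption 2.1 still holds. The matrix $B_0$ has the eigenvalue $\tau(1-p_2(L))$, where $p_2$ and $L$ now belong to $B_1$. By (2.4),

$$
p_2(L)=\tfrac12\big(\sqrt{\kappa(B_1)}-1\big)^2\in(1/18,\,1).
$$

This eigenvalue is therefore positive and smaller than $17\tau/18=1-\delta$, which violates the right inequality in (1.1).

**Remark 5.3.** The singular smoothers serve only to simplify the formulas. Replacing their zero diagonal block by $\eta I$, with $\eta>0$ small, makes every smoother invertible and strictly convergent. It multiplies the corresponding $I-B_\ell^{TG}$ by $(1-\eta)^2$, so Assumption 2.1 is preserved. The violations above are strict and persist by continuity.

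## 6. Conclusions

Under Assumption 2.1 and condition (4.1), uniform convergence of the H- and N-cycle follows from two scalar estimates and the identity (2.1). The induction carries only the ratio of the extreme eigenvalues from one level to the next, so the error polynomials may change sign. The result differs from the statements in [7] by a scalar normalization and, for the H-cycle, by a stronger condition on $k$. Section 5 shows that the statements fail without these changes. The experiments in [7] use a nonlinear steepest descent first step and approximate eigenvalues, including $\lambda_{\min}=0$. Those variants are not covered here.
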